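\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\kp}{\varkappa}

\title{A short proof of the limit theorems for block estimators
of regularly varying distributions on convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davydov and Liu established the strong consistency and the asymptotic
normality of block estimators of the tail index and the spectral measure
on a normed cone. We deduce these theorems from one exact formula for the
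joint law of the direction of the largest observation in a block and the
ratio of the two largest norms. The law of the maximum never has to be
approximated. The proof allows ties, and for the spectral measure it
gives a wider range of block sizes.
\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Davydov et Liu ont \'etabli la consistance forte et la normalit\'e
asymptotique d'estimateurs par blocs de l'indice de queue et de la mesure
spectrale sur un c\^one norm\'e. Nous d\'eduisons ces th\'eor\`emes d'une
seule formule exacte, sans approcher la loi du maximum. La preuve admet
les ex {\ae}quo et autorise davantage de tailles de blocs pour la mesure
spectrale.
\end{abstract}

\section{Introduction}

Let $\xi$ be a random vector in $\mathbb{R}^d$, or more generally a random
element of a normed convex cone, and let $S$ be the unit sphere. The law
of $\xi$ is called regularly varying, with tail index $\alpha>0$ and
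spectral measure $\sigma$, when
\begin{equation}\label{rv}
\lim_{x\to\infty}\frac{x^\alpha}{L(x)}\,G_B(x)=\sigma(B),
\qquad
G_B(x):=\PP\Big\{\frac{\xi}{\|\xi\|}\in B,\ \|\xi\|>x\Big\},
\end{equation}
for one slowly varying function $L$ and all Borel sets $B\subset S$ with
$\sigma(\partial B)=0$. We normalize $\sigma$ by $\sigma(S)=1$ and write
$G=G_S$. See \cite{Resnick} for the role of this condition in extreme
value theory, and \cite{DMZ} for its relation to stable laws on cones.

The estimators of $\alpha$ and $\sigma$ considered here come from the work
of Davydov, Paulauskas and Ra\v{c}kauskas \cite{DP,DPR}. Out of $N$
independent copies of $\xi$, form $n$ disjoint blocks of size $m\ge2$,
where $n$ and $m$ depend on $N$ and $nm\le N$. Let
$M^{(1)}_{m,i}\ge M^{(2)}_{m,i}$ be the two largest norms in the $i$th
block, counted with multiplicity. Let $\xi_{m,i}$ be an element of that
block with norm $M^{(1)}_{m,i}$, say the first one. Put
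\[
\kp_{m,i}=\frac{M^{(2)}_{m,i}}{M^{(1)}_{m,i}},\qquad
\theta_{m,i}=\frac{\xi_{m,i}}{\|\xi_{m,i}\|},\qquad
S_n=\sum_{i=1}^n\kp_{m,i}.
\]
The estimators are
\[
\hat\alpha_N=\frac{S_n}{n-S_n},\qquad
\hat\sigma_N=\frac1n\sum_{i=1}^n\delta_{\theta_{m,i}},
\]
and the corresponding studentized statistics are
\[
T_N=\frac{\sqrt n\,\big(\frac1nS_n-\frac{\alpha}{\alpha+1}\big)}
{\big(\frac1n\sum_{i}\kp_{m,i}^2-(\frac1nS_n)^2\big)^{1/2}},
\qquad
T_N(B)=\frac{\sqrt n\,\big(\hat\sigma_N(B)-\sigma(B)\big)}
{\big(\hat\sigma_N(B)-\hat\sigma_N(B)^2\big)^{1/2}}.
\]
A statistic is given the value $0$ when its denominator vanishes.

Asymptotic normality requires a second-order assumption. For the tail
index it is
\begin{equation}\label{hall}
G(x)=C_1x^{-\alpha}+C_2x^{-\beta}+o(x^{-\beta}),
\qquad C_1>0,\quad \alpha<\beta\le\infty,
\end{equation}
where $\beta=\infty$ means that $G(x)=C_1x^{-\alpha}$ for large $x$. For
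the spectral measure it is
\begin{equation}\label{strong}
G_B(x)=\sigma(B)x^{-\alpha}+C_Bx^{-\beta}+o(x^{-\beta})
\quad\text{whenever }\sigma(\partial B)=0,
\end{equation}
with $\alpha<\beta<\infty$. Throughout, $\zeta=(\beta-\alpha)/\alpha$, and
$\Rightarrow$ denotes weak convergence. Consider block sizes given, up to
rounding, by
\begin{equation}\label{sizes}
n=N^{2z/(1+2z)-\varepsilon},\qquad m=N^{1/(1+2z)+\varepsilon},
\end{equation}
with a small $\varepsilon>0$. The next statement collects the main results
of Davydov and Liu.

\begin{theoremA}[{\cite[Theorems 3.3, 3.5, 4.1, 4.3 and Corollary 3.7]{DL}}]
Let $\xi$ be a random element of a normed cone satisfying \eqref{rv}, and
let $\sigma(\partial B)=0$.
\begin{itemize}
\item[(a)] If $n\sim N^r$ with $0<r<1$ and $m=\lfloor N/n\rfloor$, then
almost surely $\hat\alpha_N\to\alpha$, $\hat\sigma_N(B)\to\sigma(B)$ and
$\hat\sigma_N\Rightarrow\sigma$.
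\item[(b)] Under \eqref{hall}, and \eqref{sizes} with $z=\zeta$, one has
$T_N\Rightarrow\mathcal N(0,1)$.
\item[(c)] Under \eqref{strong}, and \eqref{sizes} with $z=\min(\zeta,1)$,
one has $T_N(B)\Rightarrow\mathcal N(0,1)$ if $0<\sigma(B)<1$.
\end{itemize}
\end{theoremA}

The condition $0<\sigma(B)<1$ is tacit in \cite{DL}; without it the
limiting variance is zero. In (b), $\varepsilon$ may also tend to zero,
though not arbitrarily fast; see Remark~\ref{rem-eps}.

The difficulty in Theorem A lies in the bias of one block. In \cite{DL},
part (a) goes through asymptotic inversion of $G$, Potter's bounds and the
limit law of the normalized order statistics. For (c), the law of the
maximum is replaced by the Fr\'echet law, with an error estimate taken from
\cite{DP}. An integral is then truncated at a level of order
$(m/\log m)^{1/\alpha}$, and four remainders are bounded. Liu \cite{Liu}
later stated (c) in $\mathbb{R}^d$ with the same exponent. For the bias in
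(b), \cite{DL} refers to Paulauskas \cite{P}, who expands the inverse of
$G$. Qi \cite{Qi} treats a logarithmic variant of the estimator through the
exponential representation of order statistics. Paulauskas and
Vai\v{c}iulis \cite{PV} gave a more direct proof of the bias estimate in
(b) and found the exact constant. They start from an integral formula for
$\EE\kp_{m,1}$, and they too truncate and compare the law of the maximum
with the Fr\'echet law.

Our purpose is to prove all of Theorem A without these approximations.
Let $q$ be the generalized inverse of $G$, and let $W_m$ have the beta law
with parameters $2$ and $m-1$. For every law of $\xi$ and $0<t\le1$,
\begin{equation}\label{formula}
\PP\{\theta_{m,1}\in B,\ \kp_{m,1}<t\}
=\EE\,\frac{G_B\big(q(W_m)/t\big)}{W_m}.
\end{equation}
The ratio $G_B(q(u)/t)/u$ lies in $[0,1]$. Regular variation makes it tend
to $\sigma(B)t^\alpha$ as $u\to0$, and the second-order assumptions make
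the error $O(u^\zeta)$. Since $\EE W_m^\zeta=O(m^{-\zeta})$, this bounds
both biases at once. The case $B=S$, $t=1$ also bounds the probability of a
tie, a point that \cite{DL} leaves aside. Finally, no error of order $1/m$
arises, so $\min(\zeta,1)$ can be replaced by $\zeta$ in (c).

The ingredients of \eqref{formula} are known. Singling out the largest
observation and conditioning on the others is also the first step of
\cite[Lemmas 3.4 and 5.3]{DL}. For continuous $G$, the formula expresses the
classical description of the observations above an order statistic, see
\cite[Lemma 3.4.1]{dHF}. Limit laws for ratios of order statistics go back
at least to Smid and Stam \cite{SS}. Analogues of the case $B=S$ for
Poisson points are used by Kevei and Mason \cite{KM} and by Ipsen, Maller
and Resnick \cite{IMR} to characterize regular variation. Beta moments
serve to bound remainders in \cite{Liu}. What we add is the observation
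that, in the form \eqref{formula}, the main term needs no approximation, so
that a pointwise estimate of a bounded function gives every bias bound in
Theorem A.

Section~\ref{sec-prel} fixes the setting. Sections~\ref{sec-cons}
and~\ref{sec-norm} treat consistency and asymptotic normality, and
Section~\ref{sec-proofs} supplies the postponed proofs. Beyond elementary
probability, we use only Hoeffding's inequality, Lindeberg's central limit
theorem and the portmanteau theorem.

\section{Preliminaries}\label{sec-prel}

We work in a normed cone $\K$ in the sense of \cite{DMZ,DL}. This is a
Polish abelian semigroup, with neutral element $\mathbf e$, on which
positive scalars act continuously. It has an origin $\mathbf 0$ and a
metric $d$ for which $\|x\|=d(x,\mathbf 0)$ satisfies $\|ax\|=a\|x\|$ for
$a>0$. Observations take their values in
$\K'=\K\setminus\{\mathbf 0,\mathbf e\}$.

Only the polar decomposition will matter: each $x\in\K'$ has a norm in
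$(0,\infty)$ and a direction $x/\|x\|$ in the separable metric space
$S=\{x:\|x\|=1\}$.

\begin{definition}
Let $\alpha>0$ and let $\sigma$ be a probability measure on $S$. A
\emph{continuity set} is a Borel set $B\subset S$ with
$\sigma(\partial B)=0$. We write $\xi\in\mathrm{RV}(\alpha,\sigma)$ if
\eqref{rv} holds for all continuity sets, with a positive function $L$ such
that $L(\lambda x)/L(x)\to1$ as $x\to\infty$ for each $\lambda>0$.
\end{definition}

The sphere $S$ is itself a continuity set. So if
$\xi\in\mathrm{RV}(\alpha,\sigma)$, then for all continuity sets $B$ and
all $t>0$,
\begin{equation}\label{ratio}
\frac{G_B(x/t)}{G(x)}\longrightarrow\sigma(B)t^\alpha,\qquad x\to\infty.
\end{equation}

\begin{definition}
The \emph{upper quantile function} of $\|\xi\|$ is
\[
q(u)=\inf\{x>0:G(x)\le u\}\in(0,\infty),\qquad 0<u<1.
\]
\end{definition}

For $m\ge2$, $W_m$ denotes a random variable with density
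$m(m-1)u(1-u)^{m-2}$ on $(0,1)$.

\section{Consistency of the estimators}\label{sec-cons}

For each $N$ the pairs $(\theta_{m,i},\kp_{m,i})$, $1\le i\le n$, are
i.i.d. Write $(\theta_m,\kp_m)$ for the first of them. For a Borel set
$B\subset S$ and $0<t\le1$, put
\[
\Delta_m(B,t)=\PP\{\theta_m\in B,\ \kp_m<t\}-\sigma(B)t^\alpha.
\]
This quantity controls both biases. Indeed,
$\EE\kp_m^k=1-\int_0^1kt^{k-1}\PP\{\kp_m<t\}\,dt$, so
\begin{equation}\label{bias-k}
\EE\kp_m^k-\frac{\alpha}{\alpha+k}
=-\int_0^1kt^{k-1}\Delta_m(S,t)\,dt,\qquad k=1,2.
\end{equation}
Also, $\PP\{\theta_m\in B\}$ exceeds $\PP\{\theta_m\in B,\ \kp_m<1\}$ by at
most the probability of a tie, which is $\PP\{\kp_m=1\}=-\Delta_m(S,1)$.
Hence
\begin{equation}\label{bias-th}
|\PP\{\theta_m\in B\}-\sigma(B)|\le|\Delta_m(B,1)|+|\Delta_m(S,1)|.
\end{equation}

We rely on two lemmas, both proved in Section~\ref{sec-proofs}. The first
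is formula \eqref{formula}; it needs no assumption on the law of $\xi$ in
$\K'$.

\begin{lemma}\label{lem-formula}
Let $m\ge2$, $0<t\le1$, and let $B\subset S$ be a Borel set. The function
$h_{B,t}(u)=G_B(q(u)/t)/u$ takes its values in $[0,1]$, and
\[
\PP\{\theta_m\in B,\ \kp_m<t\}=\EE\,h_{B,t}(W_m).
\]
\end{lemma}

\begin{lemma}\label{lem-limit}
If $\xi\in\mathrm{RV}(\alpha,\sigma)$, then $\Delta_m(B,t)\to0$ as
$m\to\infty$, for every continuity set $B$ and every $t\in(0,1]$.
\end{lemma}

\begin{theorem}\label{thm-cons}
Suppose that $\xi\in\mathrm{RV}(\alpha,\sigma)$, $m\to\infty$ and
$n/\log N\to\infty$. Then for each continuity set $B$, almost surely,
\[
\frac{S_n}{n}\to\frac{\alpha}{\alpha+1},\qquad
\hat\alpha_N\to\alpha,\qquad \hat\sigma_N(B)\to\sigma(B).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-limit}, \eqref{bias-k}, \eqref{bias-th} and bounded
convergence, $\EE\kp_m\to\alpha/(\alpha+1)$ and
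$\PP\{\theta_m\in B\}\to\sigma(B)$. Each of $S_n/n$ and $\hat\sigma_N(B)$
is an average $\bar X$ of $n$ independent variables with values in $[0,1]$.
For such an average, Hoeffding's inequality \cite{H} states that
\[
\PP\{|\bar X-\EE\bar X|\ge\eta\}\le2e^{-2n\eta^2},\qquad\eta>0.
\]
The right side is summable in $N$, so $\bar X-\EE\bar X\to0$ almost surely
by the Borel--Cantelli lemma. The assertion on $\hat\alpha_N$ follows by
applying $x\mapsto x/(1-x)$.
\end{proof}

The passage to weak convergence is standard, and is much as in
\cite[Proposition 3.6]{DL}.

\begin{corollary}\label{cor-weak}
In the setting of Theorem~\ref{thm-cons}, $\hat\sigma_N\Rightarrow\sigma$
almost surely.
\end{corollary}

\begin{proof}
All but countably many of the open balls with a given centre are continuity
sets. Hence the separable space $S$ has a countable base of continuity
sets. The finite unions $U$ of its members are again continuity sets, and
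there are countably many of them. Almost surely, then,
$\hat\sigma_N(U)\to\sigma(U)$ for all such $U$ at once. Any open set $O$ is
an increasing union of such sets, so on this event
$\liminf\hat\sigma_N(O)\ge\sigma(O)$ for all open $O$. By the portmanteau
theorem \cite[Theorem 2.1]{B}, this is equivalent to weak convergence.
\end{proof}

Theorem~\ref{thm-cons} and Corollary~\ref{cor-weak} contain Theorem A(a).

\section{Asymptotic normality of the estimators}\label{sec-norm}

Only the order of the second term in \eqref{hall} and \eqref{strong} is
needed. Fix $c>0$ and $0<\alpha<\beta<\infty$, and consider the following
condition on a Borel set $B\subset S$:
\begin{equation}\label{second}
G_B(x)=c\,\sigma(B)x^{-\alpha}+O(x^{-\beta}),\qquad x\to\infty.
\end{equation}
For finite $\beta$, \eqref{hall} implies it for $B=S$, and \eqref{strong}
implies it for every continuity set.

\begin{lemma}\label{lem-rate}
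If \eqref{second} holds for $B$ and for $S$, then
\[
\sup_{0<t\le1}|\Delta_m(B,t)|=O(m^{-\zeta}).
\]
If $G(x)=cx^{-\alpha}$ for $x\ge x_0$, then
$\sup_{0<t\le1}|\Delta_m(S,t)|\le m(1-G(x_0))^{m-1}$.
\end{lemma}

We begin with the tail index.

\begin{theorem}\label{thm-alpha}
Let $n\to\infty$. Then $T_N\Rightarrow\mathcal N(0,1)$ in each of the
following cases:
\begin{itemize}
\item[(i)] \eqref{second} holds for $S$, and $n/m^{2\zeta}\to0$;
\item[(ii)] $G(x)=cx^{-\alpha}$ for $x\ge x_0$, and
$\sqrt n\,m(1-G(x_0))^{m-1}\to0$.
\end{itemize}
\end{theorem}

As in \cite[Corollary 4.2]{DL}, this transfers to $\hat\alpha_N$.

\begin{corollary}\label{cor-alpha}
In the setting of Theorem~\ref{thm-alpha}, with $s_N$ the denominator of
$T_N$,
\[
\frac{\sqrt n\,(\hat\alpha_N-\alpha)}{(\alpha+1)^2s_N}
\Rightarrow\mathcal N(0,1).
\]
\end{corollary}

\begin{remark}\label{rem-eps}
Theorem~\ref{thm-alpha} contains Theorem A(b). For $\beta<\infty$, the
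choice \eqref{sizes} with $z=\zeta$ gives
$n/m^{2\zeta}\sim N^{-(1+2\zeta)\varepsilon}$. So (i) covers every small
fixed $\varepsilon>0$, and every sequence $\varepsilon\to0$ with
$N^{-\varepsilon}\to0$. This last proviso is not written in \cite{DL}, but
it is part of the theorem of \cite{P} as stated in \cite[Theorem 1]{PV}. It
cannot be dropped when $C_2\ne0$; see Remark~\ref{rem-exact}.

For $\beta=\infty$, \eqref{sizes} reads $n=N^{1-\varepsilon}$,
$m=N^\varepsilon$. Case (ii) applies whenever $m/\log N\to\infty$, hence for
$\varepsilon$ fixed or tending slowly to zero. For a Pareto law, where
$G(x_0)=1$, it applies to all $m\ge2$.
\end{remark}

We turn to the spectral measure.

\begin{theorem}\label{thm-sigma}
Suppose that \eqref{second} holds for $B$ and for $S$, and that
$0<\sigma(B)<1$. If $n\to\infty$ and $n/m^{2\zeta}\to0$, then
$T_N(B)\Rightarrow\mathcal N(0,1)$.
\end{theorem}

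\begin{remark}
For any $0<z\le\zeta$ and any small fixed $\varepsilon>0$, the choice
\eqref{sizes} gives $n\to\infty$ and $n/m^{2\zeta}\le n/m^{2z}\to0$. Taking
$z=\min(\zeta,1)$ yields Theorem A(c), in which the rate $\sqrt n$ stays
below $N^{1/3}$. Taking $z=\zeta$ yields the rate
$N^{\zeta/(1+2\zeta)-\varepsilon/2}$, which is better when $\beta>2\alpha$.
\end{remark}

\section{Proofs}\label{sec-proofs}

\noindent\emph{Preliminary remarks.}
Since $G$ is nonincreasing and right-continuous, for $x>0$ we have
\begin{equation}\label{galois}
q(u)\le x\iff G(x)\le u.
\end{equation}
In particular,
\begin{equation}\label{sandwich}
G(q(u))\le u\le G(q(u)-).
\end{equation}
Under \eqref{rv}, or \eqref{second} for $S$, the function $G$ never
vanishes, and so $q(u)\to\infty$ as $u\to0$. For $s>0$, the beta integral
gives
\begin{equation}\label{moment}
\EE W_m^s=\frac{\Gamma(2+s)\,\Gamma(m+1)}{\Gamma(m+1+s)}
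\sim\Gamma(2+s)\,m^{-s},\qquad m\to\infty.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-formula}]
By \eqref{sandwich}, $G_B(q(u)/t)\le G(q(u))\le u$, so $0\le h_{B,t}\le1$.
Let $\xi_1,\dots,\xi_m$ be the first block. Because $t\le1$, the event
$\{\theta_m\in B,\ \kp_m<t\}$ is the disjoint union of the $m$ equally
likely events
\[
\Big\{\frac{\xi_j}{\|\xi_j\|}\in B,\ \
t\|\xi_j\|>\max_{k\ne j}\|\xi_k\|\Big\},\qquad 1\le j\le m.
\]
Its probability is therefore $m\,\EE\,G_B(Y/t)$, where
$Y=\max_{2\le k\le m}\|\xi_k\|$. If $V$ has density $(m-1)(1-u)^{m-2}$ on
$(0,1)$, then by \eqref{galois}
\[
\PP\{q(V)\le x\}=\PP\{V\ge G(x)\}=(1-G(x))^{m-1}=\PP\{Y\le x\}.
\]
Consequently
\[
m\,\EE\,G_B(Y/t)=\int_0^1G_B(q(u)/t)\,m(m-1)(1-u)^{m-2}\,du
=\EE\,h_{B,t}(W_m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-limit}]
Write $q=q(u)$ and let $u\to0$. For $0<\lambda<1$, \eqref{sandwich} and
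\eqref{ratio} give
\[
1\le\frac{u}{G(q)}\le\frac{G(\lambda q)}{G(q)}\to\lambda^{-\alpha}.
\]
Letting $\lambda\uparrow1$, we get $u\sim G(q)$. By \eqref{ratio} again,
$h_{B,t}(u)\to\sigma(B)t^\alpha$. Now $h_{B,t}$ is bounded, and $W_m\to0$
in probability by \eqref{moment}. Hence
$\EE\,h_{B,t}(W_m)\to\sigma(B)t^\alpha$, and Lemma~\ref{lem-formula}
gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-rate}]
Again write $q=q(u)$ and let $u\to0$. The estimate
$G(x)=cx^{-\alpha}+O(x^{-\beta})$ also holds for $G(x-)$, since powers of
$x$ are continuous. Thus \eqref{sandwich} gives
$u=cq^{-\alpha}+O(q^{-\beta})$. In particular $u\sim cq^{-\alpha}$ and
$q^{-\beta}=O(u^{1+\zeta})$. As $q/t\ge q$, we obtain, uniformly in
$t\in(0,1]$,
\[
G_B(q/t)=\sigma(B)t^\alpha\,cq^{-\alpha}+O(q^{-\beta})
=\sigma(B)t^\alpha u+O(u^{1+\zeta}).
\]
So there are $K$ and $u_0>0$, independent of $t$, such that
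\[
|h_{B,t}(u)-\sigma(B)t^\alpha|\le Ku^\zeta
\]
for $u\le u_0$. The left side never exceeds $1$, so the inequality holds on
all of $(0,1)$ once $K\ge u_0^{-\zeta}$. By Lemma~\ref{lem-formula} and
\eqref{moment}, $|\Delta_m(B,t)|\le K\,\EE W_m^\zeta=O(m^{-\zeta})$.

If $G(x)=cx^{-\alpha}$ for $x\ge x_0$, then $h_{S,t}(u)=t^\alpha$ for
$u<G(x_0)$. Hence
$|\Delta_m(S,t)|\le\PP\{W_m\ge G(x_0)\}\le m(1-G(x_0))^{m-1}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm-alpha} and~\ref{thm-sigma}]
With the bias under control, the argument is the usual one, as in
\cite{DL,P}. For the first theorem put $X_i=\kp_{m,i}$ and
$a_k=\alpha/(\alpha+k)$. For the second put $X_i=\mathbf 1_B(\theta_{m,i})$
and $a_k=\sigma(B)$. In both cases $X_1,\dots,X_n$ are i.i.d. with values
in $[0,1]$, and $v=a_2-a_1^2>0$. Lemma~\ref{lem-rate}, together with
\eqref{bias-k} or \eqref{bias-th} and the assumption on $n$ and $m$, gives
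\[
\EE X_1^k=a_k+o(n^{-1/2}),\qquad k=1,2.
\]
The variables $(X_i-\EE X_i)/\sqrt n$ are bounded by $n^{-1/2}\to0$, and
the sum of their variances tends to $v$. By Lindeberg's theorem their sum
converges in law to $\mathcal N(0,v)$. Therefore
\[
\sqrt n\,\Big(\frac1n\sum_{i=1}^nX_i-a_1\Big)\Rightarrow\mathcal N(0,v).
\]
By Chebyshev's inequality, $\frac1n\sum_iX_i^k\to a_k$ in probability for
$k=1,2$. So the denominator of $T_N$, or of $T_N(B)$, tends to $\sqrt v$ in
probability, and Slutsky's lemma ends the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-alpha}]
When $S_n<n$, the statistic equals $T_N/\big((\alpha+1)(1-S_n/n)\big)$. We
have just seen that $S_n/n\to\alpha/(\alpha+1)$ in probability, so the
divisor tends to $1$ in probability.
\end{proof}

This completes the proof of Theorem A. The following remark is not needed
for it.

\begin{remark}\label{rem-exact}
Keeping one more term recovers the exact bias found in
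\cite[Theorem 2]{PV}. Assume \eqref{hall} with $\beta<\infty$, and put
$A=C_2C_1^{-1-\zeta}$. Now \eqref{sandwich} gives
$u=C_1q^{-\alpha}+C_2q^{-\beta}+o(q^{-\beta})$. Subtracting $t^\alpha u$
from the expansion of $G(q/t)$ and dividing by $u$, we get
\[
h_{S,t}(u)-t^\alpha=A(t^\beta-t^\alpha)u^\zeta+o(u^\zeta),\qquad u\to0,
\]
uniformly in $t\in(0,1]$. For each $\eta>0$, the remainder is bounded on
$(0,1)$ by $\eta u^\zeta+K_\eta u^{\zeta+1}$ with some constant $K_\eta$.
Lemma~\ref{lem-formula}, \eqref{moment} and \eqref{bias-k} then give
\[
m^\zeta\Big(\EE\kp_m-\frac{\alpha}{\alpha+1}\Big)\longrightarrow
A\,\Gamma(2+\zeta)\Big(\frac1{\alpha+1}-\frac1{\beta+1}\Big).
\]
When $n,m\to\infty$, the statistic centred at $\EE\kp_m$ is still
asymptotically standard normal, by the argument above. So if $C_2\ne0$, the
condition $n/m^{2\zeta}\to0$ is then also necessary for
$T_N\Rightarrow\mathcal N(0,1)$.
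\end{remark}

\begin{thebibliography}{99}

\bibitem{B} P.~Billingsley.
\emph{Convergence of Probability Measures}. Wiley, New York, 1968.

\bibitem{DL} Yu.~Davydov and S.~Liu.
Estimation of parameters of regularly varying distributions on convex
cones. arXiv:1006.5655, 2010.

\bibitem{DMZ} Yu.~Davydov, I.~Molchanov and S.~Zuyev.
Strictly stable distributions on convex cones.
\emph{Electron. J. Probab.}, 13:259--321, 2008.

\bibitem{DP} Yu.~Davydov and V.~Paulauskas.
On the estimation of the parameters of multivariate stable distributions.
\emph{Acta Appl. Math.}, 58:107--124, 1999.

\bibitem{DPR} Yu.~Davydov, V.~Paulauskas and A.~Ra\v{c}kauskas.
More on $p$-stable convex sets in Banach spaces.
\emph{J. Theoret. Probab.}, 13:39--64, 2000.

\bibitem{dHF} L.~de Haan and A.~Ferreira.
\emph{Extreme Value Theory: An Introduction}. Springer, New York, 2006.

\bibitem{H} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
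\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{IMR} Y.~Ipsen, R.~Maller and S.~Resnick.
Ratios of ordered points of point processes with regularly varying
intensity measures. arXiv:1707.09653, 2017.

\bibitem{KM} P.~Kevei and D.~M. Mason.
The limit distribution of ratios of jumps and sums of jumps of
subordinators. arXiv:1407.3142, 2014.

\bibitem{Liu} S.~Liu.
Estimation of the spectral measure of multivariate regularly varying
distributions. arXiv:1009.4070, 2010.

\bibitem{P} V.~Paulauskas.
A new estimator for a tail index.
\emph{Acta Appl. Math.}, 79:55--67, 2003.

\bibitem{PV} V.~Paulauskas and M.~Vai\v{c}iulis.
Once more on comparison of tail index estimators. arXiv:1104.1242, 2011.

\bibitem{Qi} Y.~Qi.
On the tail index of a heavy tailed distribution.
\emph{Ann. Inst. Statist. Math.}, 62:277--298, 2010.

\bibitem{Resnick} S.~I. Resnick.
\emph{Extreme Values, Regular Variation, and Point Processes}.
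Springer, New York, 1987.

\bibitem{SS} B.~Smid and A.~J. Stam.
Convergence in distribution of quotients of order statistics.
\emph{Stochastic Process. Appl.}, 3:287--292, 1975.

\end{thebibliography}

\end{document}
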